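\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\est}{\mathrm{est}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Five Images Suffice for Fully Blind Near-field Ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
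Near-Field Ptychography (NFP) images a sample by moving it through a wide, structured beam and recording the intensity of the wave a short distance downstream. In experiments the beam (the mask) is unknown, and often so is the Point Spread Function (PSF). Three complex unknowns must then be recovered at once.

In this paper, we prove that five images determine the sample, a globally supported mask, and the PSF up to trivial ambiguities, and that four images do not. Uniqueness holds on all sufficiently large one- and two-dimensional grids, for almost every mask and sample, for every nondegenerate scan pattern, and for every nondegenerate PSF with local support or, more generally, with a rational transfer function of bounded degree. For locally supported PSFs in one dimension we also give a direct algorithm which recovers all three unknowns from a number of images that does not depend on the length $d$ of the sample. It runs in time linear in $d$ and is provably robust to noise.
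\end{abstract}

\section{Introduction}

Detectors for light and X-rays record the intensity of a wave but not its phase. Ptychography makes up for this loss by imaging one sample under several translates of one illumination. In Near-Field Ptychography (NFP), introduced by Stockmar et al.\ \cite{Stockmar}, the illumination is a speckled beam that covers the whole field of view, and propagation to the detector is a convolution. Let $\nu\in\{1,2\}$ and $G\coloneqq(\ZZ/d\ZZ)^\nu$. For a sample $\vx\in\CC^G$, a mask $\vm\in\CC^G$, and a Point Spread Function (PSF) $\vp\in\CC^G$, the measurements are
\begin{equation}\label{eq:model}
Y_{k,\ell}=\lvert(\vp*(S_k\vm\circ\vx))_\ell\rvert^2+N_{k,\ell},\qquad k\in\cK,\quad \ell\in G.
\end{equation}
Here $(S_k\vm)_n=m_{n+k}$, the set $\cK\subset\ZZ^\nu$ lists the known shifts, and $\mathbf N$ is noise. We call $(Y_{k,\ell})_{\ell\in G}$ the \emph{image} at shift $k$.

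NFP is attractive because it needs little calibration and few images. The mask is recovered along with the sample in \cite{Stockmar}, and Zhang et al.\ \cite{Zhang} recover the PSF as well. We call the latter problem \emph{fully blind}. For a known PSF, Clare et al.\ \cite{Clare} note a theoretical minimum of four images and find in simulations that six are required. It is natural to ask whether any bounded number of images really determines the unknowns, and if so, how many.

Existing theory does not answer this question. Iwen, Perlmutter, and Roach \cite{IPR} gave the first error guarantee for an NFP algorithm. They construct a particular periodic PSF and a particular locally supported mask, both known, and use all $d$ shifts to reduce \eqref{eq:model} to the far-field problem of \cite{IVW}. They leave provable recovery with globally supported masks open. Maretzke \cite{Maretzke} proved that, in the continuum, one near-field image under a suitable known illumination determines a compactly supported object. Blind results are available in the far field. Fannjiang and Chen \cite{FC} prove uniqueness given prior information on the phase of the mask. Bendory, Edidin, and Eldar \cite{BEE} and Bendory, Cheng, and Edidin \cite{BCE} prove generic uniqueness, the latter within a factor of two of the parameter count. These arguments start from the Fourier intensity of a small patch cut out by the mask. With a global mask there is no such patch, and in the fully blind problem the propagator is not known either.

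\subsection{Results, Contributions, and Contents}

The measurements \eqref{eq:model} do not change when $(\vp,\vm,\vx)$ is replaced by any of
\[
(\alpha\vp,\beta\vm,\gamma\vx),\quad
(\chi_1\chi_2\circ\vp,\chi_1\circ\vm,\chi_2\circ\vx),\quad
(S_{-s}\vp,S_s\vm,S_s\vx),\quad
(\overline{\vp},\overline{\vm},\overline{\vx}),
\]
where $\lvert\alpha\beta\gamma\rvert=1$, $\chi_1$ and $\chi_2$ are characters of $G$, and $s\in G$. Triples related by a sequence of these operations are called \emph{equivalent}.

An unrestricted triple has $6\lvert G\rvert$ real parameters, so five images can suffice only if the PSF is restricted in some way. We assume that propagation obeys a local equation, as is natural in the near field.

\begin{definition}\label{def:order}
A rational function $P$ of $z=(z_1,\dots,z_\nu)$ has \textbf{order at most $\delta$} if $P=a/b$, where the exponent sets of the Laurent polynomials $a$ and $b$ have $\ell^\infty$-diameter at most $\delta$, and $b$ has no zero on the unit torus. Its PSF is the vector $\vp\in\CC^G$ with discrete Fourier transform $\widehat p_\omega=P(e^{-2\pi\ii\omega/d})$. We call $P\neq0$ \textbf{primitive} if $P(\chi\circ z)/P(z)$ is nonconstant for every $\chi\neq(1,\dots,1)$ in the unit torus.
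\end{definition}

If $a/b$ is in lowest terms and the differences of the exponents of $a$, or of $b$, generate $\ZZ^\nu$, then $a/b$ is primitive. Taking $b=1$ gives all locally supported PSFs. With $\Delta\coloneqq\sum_i(z_i-2+z_i^{-1})$ and $\tau>0$, further primitive examples are the unitary Crank--Nicolson discretizations $\big((1+\ii\tau\Delta)/(1-\ii\tau\Delta)\big)^s$ of Fresnel propagation and the Butterworth-type low-pass filters $1/(1+(\tau\Delta)^{2s})$.

Our main result follows. Throughout, $C$ and $c$ denote positive absolute constants when they occur in estimates, and their values may vary.

\begin{theorem}[Five Images Are Sufficient and Necessary]\label{thm:main}
Let $\mathbf N=0$.
\begin{enumerate}
\item[(a)] Let $\delta\geq1$ and $d\geq C\delta^{33}$. Suppose that $\cK$ has at least five elements and diameter at most $\delta$, and that its differences generate $\ZZ^\nu$. Let $\vp$ be the PSF of any primitive $P$ of order at most $\delta$. Then the following holds for Lebesgue almost every $(\vm,\vx)$. If $\vp'$ is the PSF of some $P'$ of order at most $\delta$, and $(\vp',\vm',\vx')$ has the same measurements \eqref{eq:model} as $(\vp,\vm,\vx)$, then the two triples are equivalent. When $P$ and $P'$ are Laurent polynomials, $d\geq C\delta^{\nu+1}$ is enough.
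\item[(b)] Let $\lvert\cK\rvert\leq4$, and let $T\subseteq G$ have at least three elements. Then almost every triple with $\supp(\vp)\subseteq T$ shares its measurements with uncountably many pairwise inequivalent triples of the same kind.
\end{enumerate}
\end{theorem}

To our knowledge, this is the first uniqueness theorem for NFP with an unknown mask, even in the special case of a known PSF. Nothing is assumed about $\vm'$ and $\vx'$, and neither the PSF nor the scan pattern has to be generic. The two nondegeneracy conditions cannot simply be dropped. If $\cK$ lies in a coset of a proper subgroup of $G$, then a periodic factor can be moved from $\vm$ to $\vx$. If $\supp(\vp)$ lies in such a coset, then $\vx$ can be multiplied by periodic phases.

The proof rests on a peeling principle. If two triples produce the same five images, then they still do after the first term of each PSF is deleted. The reason is that, when the pixels are read in a suitable order, each pixel brings four new real unknowns and five new measurements. The new measurements are therefore confined to a hypersurface in $\RR^5$. We show that both triples give the same hypersurface, and that its shape separates the first term of the PSF from the others.

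Theorem~\ref{thm:main} does not come with an efficient algorithm. Our second result provides one, at the price of more images. It involves a condition number $\kappa$, specified in Definition~\ref{def:regular}, which depends only on short windows of the unknowns.

\begin{theorem}[Direct Inversion of Fully Blind NFP Measurements]\label{thm:alg}
Let $\nu=1$, $\delta\geq2$, $\supp(\vp)=\{0,\dots,\delta-1\}$, $K>4\delta^2$, $d\geq2K$, and $\cK=\{k:\lvert k\rvert<K\}$. Suppose that $(\vp,\vm,\vx)$ is $(K,\kappa)$-regular and that
\[
\varepsilon\coloneqq\kappa^{C}d^2\max_{k,\ell}\lvert N_{k,\ell}\rvert\leq1.
\]
Given only $\mathbf Y$ and $\delta$, Algorithm~\ref{alg} uses $\mathcal O(dK^3)$ operations and returns a triple $(\vp_\est,\vm_\est,\vx_\est)$ which agrees with a triple equivalent to $(\vp,\vm,\vx)$ up to relative error $\varepsilon$ in every entry.
\end{theorem}

By Lemma~\ref{lem:regular}, $8\delta^2+1$ noiseless images give exact recovery for almost every mask and sample. For random masks and samples, $\mathcal O(\delta^3\log d)$ images give a $\kappa$ that grows only logarithmically in $d$. No method can improve the factor $d^2$ (Remark~\ref{rem:sharp}).

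Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:peel} proves the peeling principle, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from it. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:error} analyzes it. Section~\ref{sec:conc} lists what remains open. Three technical lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries: Generic Pairs and an Ordering of the Pixels}\label{sec:prelim}

\begin{table}[htp]
\renewcommand\arraystretch{1.25}
\centering
\caption{Notation}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Notation}&\textbf{Definition}&\textbf{Notes}\\
\midrule
$[n]_0$&$\{0,\dots,n-1\}$&Index set\\
$Q_r$&$\{n\in\ZZ^\nu:\lvert n\rvert\leq r\}$&$\lvert n\rvert$ is the $\ell^\infty$ norm\\
$(a*g)_n$&$\sum_ta_tg_{n-t}$&Action of $a=\sum_ta_tz^t$\\
$E$&$\{(j,\ell)\in\ZZ^\nu\times\ZZ^\nu:j-\ell\in\cK\}$&Edges of the scan graph\\
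$e_{j,\ell}$&$m_jx_\ell$&Exit wave\\
$P[e]_{j,\ell}$&$\sum_{t\in G}p_t\,e_{j-t,\ell-t}$&Propagated wave\\
\bottomrule
\end{tabular}
\end{table}

We identify vectors in $\CC^G$ with periodic functions on $\ZZ^\nu$ and use the notation of Table~\ref{tab}. The \emph{scan graph} is the bipartite graph with mask vertices $j\in\ZZ^\nu$, sample vertices $\ell\in\ZZ^\nu$, and edge set $E$. It is connected when the differences of $\cK$ generate $\ZZ^\nu$. The noiseless measurements are the values of $\lvert P[e]\rvert^2$ on $E$. Note that $P[e]$ is linear in $P$ and that $z^t[e]_{j,\ell}=e_{j-t,\ell-t}$. Primes always refer to the competing triple. A \emph{monomial} is a function $cz^t$ with $c\neq0$.

\subsection{Generic Pairs}

Fix a countable, algebraically closed field $\FF\subset\CC$ which is closed under conjugation and contains the coefficients of $P$. It then contains the entries of $\vp$. We call $(\vm,\vx)$ \emph{generic} if its entries and their conjugates, $4d^\nu$ numbers in all, are algebraically independent over $\FF$. Almost every pair is generic, since the others lie in countably many proper real algebraic sets. We will use two properties of generic pairs.
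\begin{enumerate}
\item[(G1)] A polynomial identity over $\FF$ in the entries and their conjugates which holds at a generic pair holds at every pair.
\item[(G2)] Let $F$ be a rational function over $\FF$ of the entries alone. If its value at a generic pair is real, or has modulus one, then $F$ is constant.
\end{enumerate}
For (G2), observe that $F=\overline F$ or $F=1/\overline F$ would be an identity between functions of disjoint sets of independent variables.

\begin{lemma}\label{lem:irred}
Let $P$ have order at most $w$ and be neither zero nor a monomial. Let $\cK$ have diameter at most $w$, and let $d>2w$. Then $\vp$ has at least two nonzero entries, and each $P[e]_{j,\ell}$ is an irreducible quadratic polynomial in the entries of $(\vm,\vx)$. Distinct edges whose sample vertices are within distance $w$ give polynomials which are not proportional.
\end{lemma}

\begin{proof}
A Laurent polynomial whose exponent set has diameter less than $d$ vanishes if its periodization does. Hence $\vp\neq0$. If $\vp$ had a single nonzero entry $c$ at position $s$, then $a-cz^sb$ would periodize to zero. We may choose the representative $s$ so that $a$ and $z^sb$ share an exponent, and then $P=cz^s$, a contradiction. The bilinear form $P[e]_{j,\ell}$ thus has rank at least two, so it is irreducible.

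Edges with different values of $j-\ell$ give forms with no term in common. If two edges differing by $(t,t)$, with $0<\lvert t\rvert\leq w$, gave proportional forms, then $(z^t-c)a$ would periodize to zero for some $c$. This is impossible.
\end{proof}

\subsection{Leading Terms}

Let $\lambda(n)\coloneqq n$ if $\nu=1$ and $\lambda(n)\coloneqq n_1+\sqrt2\,n_2$ if $\nu=2$. We write $n\prec n'$, and say that $n$ is \emph{earlier} than $n'$, if $\lambda(n)<\lambda(n')$. For $n\neq0$ we have $1/(3\lvert n\rvert)\leq\lvert\lambda(n)\rvert\leq3\lvert n\rvert$, where for $\nu=2$ the lower bound comes from $\lvert n_1^2-2n_2^2\rvert\geq1$. It follows that
\begin{equation}\label{eq:cone}
\lvert t\rvert\leq3w^2\lambda(t)\quad\text{whenever $t$ is a sum of elements $u\in Q_w$ with $u\succ0$.}
\end{equation}
Every nonzero $P$ of order at most $w$ can be written as $cz^sa/b$, where $a$ and $b$ are coprime, have constant term $1$, and have all their other exponents in $\{t\in Q_w:t\succ0\}$. We set $\lead(P)\coloneqq cz^s$. The \emph{expansion} of $a/b$ is the formal series
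\[
q\coloneqq a\sum_{i\geq0}(1-b)^i.
\]
It satisfies $bq=a$ and $q_0=1$, and its exponents obey \eqref{eq:cone}. In particular, only finitely many of them are earlier than any given point. Everything here and in the next section holds equally with $-\lambda$ in place of $\lambda$.

\section{One Term at a Time: Peeling the Point Spread Function}\label{sec:peel}

This section is devoted to the following result.

\begin{theorem}[Peeling]\label{thm:peel}
Let $d\geq Cw^{11}$, and let $\cK$ have at least five elements and diameter at most $w$. Let $P$ and $P'$ have order at most $w$, where $P$ has coefficients in $\FF$ and is neither zero nor a monomial. Suppose that $(\vm,\vx)$ is generic, that $(\vm',\vx')$ is arbitrary, and that $\lvert P[e]\rvert=\lvert P'[e']\rvert$ on $E$. Then $P'\neq0$, and $L\coloneqq\lead(P)$ and $L'\coloneqq\lead(P')$ satisfy
\[
\lvert L[e]\rvert=\lvert L'[e']\rvert\qquad\text{and}\qquad\lvert(P-L)[e]\rvert=\lvert(P'-L')[e']\rvert\qquad\text{on }E.
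\]
\end{theorem}

We begin with some normalizations. By Lemma~\ref{lem:irred} and (G1), $P[e]$ has no zeros, so $P'\neq0$. Absorbing $L$ into $(\vm,\vx)$ and $L'$ into $(\vm',\vx')$ preserves genericity. We may thus assume that $L=L'=1$, and write $P=a/b$ and $P'=a'/b'$ as above, with expansions $q$ and $q'$. It is enough to treat five shifts $k_1\prec\dots\prec k_5$ at a time. After translating both masks, we may assume that $k_3=0$.

We now group unknowns and measurements by pixel. For $n\in\ZZ^\nu$, put $\theta_n\coloneqq(m_n,x_n)$ and
\[
e_n\coloneqq\big(m_{n+k_1}x_n,\ m_{n+k_2}x_n,\ m_nx_n,\ m_nx_{n-k_4},\ m_nx_{n-k_5}\big)\in\CC^5.
\]
Each edge is listed at exactly one pixel, and every index in $e_n$ other than $n$ is earlier than $n$. We write $e(\theta)$ when the dependence on $\theta$ matters.

A \emph{trajectory} of $P$ is a pair of functions $\theta:\ZZ^\nu\to\CC^2$ and $\psi:\ZZ^\nu\to\CC^5$, not necessarily periodic, with $b*\psi=a*e(\theta)$. Equivalently,
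\begin{equation}\label{eq:rec}
\psi_n=e_n+h_n,\qquad h_n\coloneqq\sum_{t\succ0}\big(a_te_{n-t}-b_t\psi_{n-t}\big).
\end{equation}
Here $h_n$ involves only earlier pixels within distance $2w$ of $n$. The \emph{intensity} of a trajectory is $\lvert\psi\rvert^2$, taken coordinatewise. The waves $P[e]$ and $P'[e']$ give a trajectory $(\theta,\psi)$ of $P$ and a trajectory $(\theta',\psi')$ of $P'$ with a common intensity $y$. We must show that $\lvert e_n\rvert=\lvert e'_n\rvert$ and $\lvert h_n\rvert=\lvert h'_n\rvert$ for all $n$.

Define $H_n:\CC^2\to\RR^5$ by
\begin{align*}
H_n(u,v)\coloneqq\big(&\lvert m_{n+k_1}v+h_n^1\rvert^2,\ \lvert m_{n+k_2}v+h_n^2\rvert^2,\ \lvert uv+h_n^3\rvert^2,\\
&\lvert x_{n-k_4}u+h_n^4\rvert^2,\ \lvert x_{n-k_5}u+h_n^5\rvert^2\big),
\end{align*}
where superscripts on $h_n$ denote coordinates. Define $H_n'$ in the same way from the primed trajectory. Then $H_n(\theta_n)=y_n=H'_n(\theta'_n)$.

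\begin{lemma}\label{lem:transversal}
The first two coordinates of $H_n$, viewed as a map of $v\in\RR^2$, have invertible Jacobian at $x_n$. The last two, viewed as a map of $u\in\RR^2$, have invertible Jacobian at $m_n$.
\end{lemma}

\begin{proof}
The gradients of the first two coordinates at $x_n$ are the nonzero complex numbers $2\overline{m_{n+k_i}}\,\psi_n^i$ for $i=1,2$. They are parallel exactly when $m_{n+k_2}\psi_n^1/(m_{n+k_1}\psi_n^2)$ is real. This rational function is nonconstant by Lemma~\ref{lem:irred}, so (G2) rules that out. The second claim is proved in the same way.
\end{proof}

Next we consider the local algebraic relations among the measurements. Let $W\coloneqq Q_{60w}$. Let $J$ be the set of polynomials in $5\lvert W\rvert$ variables, with coefficients in $\FF\cap\RR$, which vanish at $y|_W$. By (G1), replacing $y|_W$ with any translate $y|_{n+W}$ gives the same set $J$. Applying (G1) to multiples of $\vm$ shows that $J$ contains the homogeneous components of its elements.

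\begin{lemma}\label{lem:relation}
The set $J$ contains a nonzero polynomial.
\end{lemma}

\begin{proof}
Let $W^+\coloneqq Q_{62w}$. By \eqref{eq:rec}, the numbers $y|_W$ lie in the field generated over $\FF$ by $\theta|_{W^+}$, $\psi|_{W^+\setminus W}$, and their conjugates. Its transcendence degree is at most $4\lvert W\rvert+14\lvert W^+\setminus W\rvert$. This is less than $5\lvert W\rvert$ because $(62/60)^2<15/14$. So the real numbers $y|_W$ satisfy a nontrivial relation over $\FF$, and we take its real or imaginary part.
\end{proof}

We want to show that the relations in $J$ hold identically for the competing PSF. The first step is a form of the principle from systems theory that coprime representations are controllable (see, e.g., \cite{PS}). It is proved in Appendix~\ref{app}, and it applies to $P'$ as well as to $P$.

\begin{lemma}\label{lem:realize}
There is an integer $r$ depending only on $w$, with $62w\leq r\leq Cw^3$, such that the following holds. For every trajectory $(\vartheta,\varphi)$ of $P$ there is a $\widetilde\vartheta$ supported in $Q_r$ with $q*e(\widetilde\vartheta)=\varphi$ on $W$.
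\end{lemma}

The next lemma is the only place where $d$ must be much larger than $w$. The idea is that the measurements have nearly $4d^\nu$ degrees of freedom, so the competing pair cannot obey a nontrivial constraint in every window.

\begin{lemma}\label{lem:transfer}
Every $\Psi\in J$ vanishes on the intensity, restricted to any translate of $W$, of every trajectory of $P$ and every trajectory of $P'$.
\end{lemma}

\begin{proof}
We treat $P'$. The claim for $P$ is the special case in which the two triples coincide. We may assume that $\Psi$ is homogeneous.

Let $\Omega\coloneqq[d]_0^\nu$. Let $\EE$ be the field generated over $\FF$ by the coefficients of $a'$ and $b'$, by the values of $\theta,\psi,\theta',\psi'$ at the pixels outside $\Omega$ within distance $2w$ of $\Omega$, and by the conjugates of all these numbers. Then $\trdeg_\FF\EE\leq Cwd^{\nu-1}$.

Go through $\Omega$ in increasing order. By Lemma~\ref{lem:transversal}, $\theta_n$ is a nonsingular solution of four real polynomial equations whose coefficients come from $y_n$ and from earlier pixels. It is therefore algebraic over those coefficients. By induction and \eqref{eq:rec}, the values of $\theta$ and $\psi$ on $\Omega$, and their conjugates, are algebraic over $\EE(y|_\Omega)$. Since $(\vm,\vx)$ is generic, $\trdeg_\EE\EE(y|_\Omega)\geq4d^\nu-Cwd^{\nu-1}$. The primed recursion expresses $\psi'|_\Omega$ by polynomials over $\EE$ in $\theta'|_\Omega$, and $y=\lvert\psi'\rvert^2$. Hence
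\begin{equation}\label{eq:lower}
\trdeg_\EE\EE\big(\theta'|_\Omega,\overline{\theta'}|_\Omega\big)\geq4d^\nu-Cwd^{\nu-1}.
\end{equation}

Suppose that $\Psi$ fails to vanish on some trajectory of $P'$. Translates of trajectories are trajectories. So by Lemma~\ref{lem:realize},
\[
\Psi^0(\vartheta)\coloneqq\Psi\big(\lvert q'*e(\vartheta)\rvert^2\big|_W\big),\qquad\supp(\vartheta)\subseteq Q_r,
\]
is a nonzero polynomial in $\vartheta$ and $\overline\vartheta$, homogeneous of degree $4\deg\Psi$. Put $R\coloneqq20rw^2$. Choose $n_1\prec\dots\prec n_M$, with $M\geq(d/6R)^\nu$, so that the cubes $n_i+Q_R$ are disjoint and lie in $\Omega$. Using the primed recursion, write $\Psi(\lvert\psi'\rvert^2|_{n_i+W})$ as a polynomial $\Psi_i$ over $\EE$ in the variables $\theta'|_\Omega$ and their conjugates. Each $\Psi_i$ vanishes at the actual values of these variables, since $\Psi\in J$. Call the variables at the pixels of $n_j+Q_r$ \emph{block $j$}.

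In \eqref{eq:rec}, a variable at pixel $s$ reaches $\psi'_n$ only along increasing chains from $s$ to $n$ with steps in $Q_w$. Let $s\in n_j+Q_r$ and $n\in n_i+W$ with $i\leq j$. Then $\lambda(n-s)\leq6r$. By \eqref{eq:cone}, every such chain stays within distance $18rw^2$ of $s$, and hence inside $n_j+Q_R$. This has two consequences.
\begin{itemize}
\item If $i<j$, there is no such chain, so $\Psi_i$ does not involve block $j$.
\item If $i=j$, no such chain leaves $\Omega$. So on $n_j+W$, the part of $\psi'$ which is quadratic in block $j$ equals $q'*e(\theta'\mathbf 1_{n_j+Q_r})$. The part of $\Psi_j$ of top degree in block $j$ is thus a translate of $\Psi^0$, whatever values the other variables take.
\end{itemize}
Now adjoin to $\EE$ first the values outside all blocks, and then the values in blocks $1,\dots,M$ in turn. Each block satisfies a nontrivial polynomial relation over the field obtained before it. The left side of \eqref{eq:lower} is therefore at most $4d^\nu-M$. This is a contradiction once $d\geq CwR^\nu$, and $wR^\nu\leq Cw^{11}$.
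\end{proof}

The last ingredient is a rigidity property of the middle coordinate of $H_n$. It is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:functional}
Let $f$ and $g$ be continuous complex functions on open discs in $\CC$, and let $h,h'\in\CC$ with $h\neq0$. If $\lvert g(u)f(v)+h\rvert^2=\lvert uv+h'\rvert^2$ for all $u$ and $v$ in these discs, then $f$ and $g$ are restrictions of $\RR$-linear maps.
\end{lemma}

\begin{proof}[The Proof of Theorem~\ref{thm:peel}]
By Lemma~\ref{lem:relation}, we may choose a nonzero $\Phi\in J$ for which the latest pixel $n_0$ that it involves is as early as possible. Subject to this, let its total degree in the five variables at $n_0$ be as small as possible. Some partial derivative of $\Phi$ in one of these variables is a nonzero polynomial. By minimality that derivative is not in $J$, so it vanishes on no translate of $y|_W$.

Fix a pixel $n$, and translate $W$ so that $n_0$ moves to $n$. Substituting into $\Phi$ the values of $y$ at the earlier pixels leaves a real polynomial $\phi$ on $\RR^5$ with
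\[
\phi(y_n)=0\qquad\text{and}\qquad\nabla\phi(y_n)\neq0.
\]
Let $\widetilde\theta$ be obtained from $\theta$ by changing $\theta_n$ to an arbitrary $(u,v)$. Then $\big(\widetilde\theta,\ \psi+q*(e(\widetilde\theta)-e(\theta))\big)$ is a trajectory of $P$. Its intensity equals $y$ before $n$, and equals $H_n(u,v)$ at $n$. The same construction applies to $P'$. Lemma~\ref{lem:transfer} therefore gives
\[
\phi(H_n(u,v))=\phi(H_n'(u,v))=0\qquad\text{for all }(u,v)\in\CC^2.
\]

Near $y_n$, the zero set of $\phi$ is a smooth four-dimensional manifold. By Lemma~\ref{lem:transversal}, $H_n$ maps a neighborhood of $\theta_n$ diffeomorphically onto a neighborhood of $y_n$ in this manifold. So there are continuous functions $g$ and $f$ near $\theta'_n$, with $(g,f)(\theta'_n)=\theta_n$, such that
\begin{equation}\label{eq:HH}
H'_n(u,v)=H_n(g,f).
\end{equation}
By Lemma~\ref{lem:transversal} again, the first two coordinates of \eqref{eq:HH} show that $f$ locally depends only on $v$, and the last two show that $g$ locally depends only on $u$. The third coordinate is then the equation of Lemma~\ref{lem:functional}. Its constant $h=(P-1)[e]_{n,n}$ is nonzero by Lemma~\ref{lem:irred} and (G1). Thus $f$ and $g$ are $\RR$-linear, and the polynomial identity \eqref{eq:HH} extends to all of $\CC^2$. In particular,
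\[
H'_n(\tau\theta'_n)=H_n(\tau\theta_n)\qquad\text{for all }\tau\in\RR.
\]
The constant terms in $\tau$ give $\lvert h'_n\rvert=\lvert h_n\rvert$. The coefficients of $\tau^4$ in the third coordinate, and of $\tau^2$ in the others, give $\lvert e'_n\rvert=\lvert e_n\rvert$.
\end{proof}

\begin{remark}\label{rem:local}
If $P$ and $P'$ are Laurent polynomials, then $b=b'=1$. Lemma~\ref{lem:realize} then holds with $r=62w$ by truncation. The chains in Lemma~\ref{lem:transfer} have at most two steps, so one may take $R=r+2w$. In this case Theorem~\ref{thm:peel} holds for $d\geq Cw^{\nu+1}$.
\end{remark}

\section{From Peeling to Uniqueness}\label{sec:main}

For nonzero $\alpha,\beta\in\CC$, the moduli $\lvert\alpha\rvert$, $\lvert\beta\rvert$, and $\lvert\alpha+\beta\rvert$ determine $\alpha/\beta$ up to conjugation. Peeling therefore recovers certain ratios of waves, with one undetermined conjugation at each edge. We will use short cycles in the scan graph to show that all these conjugations agree.

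\begin{proof}[The Proof of Theorem~\ref{thm:main}]
We first prove (a). Let $(\vm,\vx)$ be generic. A primitive $P$ is not a monomial, so $P'\neq0$ by Theorem~\ref{thm:peel}. Passing to equivalent triples, we may assume that $\lead(P)=\lead(P')=1$. Write the expansion of $P=a/b$ as
\[
q=\sum_{i\geq0}L_i,\qquad L_i=c_iz^{t_i}\neq0,\qquad0=t_0\prec t_1\prec\cdots.
\]
Let $t_0,\dots,t_s$ be the exponents with $\lambda(t_i)\leq6\delta$. They lie in $Q_{18\delta^3}$ by \eqref{eq:cone}.

\medskip\noindent\emph{Step 1: The exponents $t_0,\dots,t_s$ generate $\ZZ^\nu$.}
Otherwise there is a $\chi\neq(1,\dots,1)$ in the unit torus with $\chi^{t_i}=1$ for all $i\leq s$. Consider the identity
\[
b(z)\,b(\chi\circ z)\,\big(q(\chi\circ z)-q(z)\big)=a(\chi\circ z)\,b(z)-a(z)\,b(\chi\circ z).
\]
Every exponent on the left has $\lambda>6\delta$. Every exponent on the right lies in $Q_{2\delta}$, and so has $\lambda\leq6\delta$. Both sides must vanish, which contradicts primitivity.

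\medskip\noindent\emph{Step 2: Repeated peeling.}
For $i\leq s$, put $P_i\coloneqq P-L_0-\dots-L_{i-1}$. The exponents of $bP_i$ lie in $Q_{19\delta^3}$, so $P_i$ has order at most $w\coloneqq40\delta^3$. Our assumption on $d$ allows us to use Theorem~\ref{thm:peel} with this $w$. For Laurent polynomials we take $w=\delta$ instead, note that all exponents lie in $Q_\delta$, and use Remark~\ref{rem:local}.

A first application gives $\lvert e\rvert=\lvert e'\rvert$, so $\vm'$ and $\vx'$ have no zeros. It also follows, for $c\neq0$, that
\begin{equation}\label{eq:exponent}
\lvert cz^t[e]\rvert=\lvert c'z^{t'}[e']\rvert\text{ on }E\quad\Longrightarrow\quad t\equiv t'\pmod d.
\end{equation}
Indeed, taking the product over one image shows that $\lvert c\rvert=\lvert c'\rvert$. Then $z^t[e]/z^{t'}[e]$ has modulus one, and (G2) applies.

Put $P'_0\coloneqq P'$. Suppose that $i\leq s$ and $\lvert P_i[e]\rvert=\lvert P'_i[e']\rvert$, where $P'_i$ is obtained from $P'$ by subtracting monomials with exponents $t_0,\dots,t_{i-1}$. Then $P'_i$ has order at most $w$, and its leading exponent lies in $Q_{19\delta^3}$. If $P_i$ is not a monomial, Theorem~\ref{thm:peel} and \eqref{eq:exponent} show that this exponent is $t_i$. They also show that $P'_{i+1}\coloneqq P'_i-\lead(P'_i)$ continues the induction. Since $P_i$ is not a monomial for $i<s$, this defines $P'_0,\dots,P'_s$.

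Now fix $i<s$. If $P_{i+1}$ is not a monomial, let $(U,U')\coloneqq(P_{i+1},P'_{i+1})$, and apply Theorem~\ref{thm:peel} to both $P_i$ and $P_{i+1}$. If $P_{i+1}$ is a monomial, then $P_i=L_i+L_{i+1}$. In that case let $(U,U')\coloneqq(P_i,P'_i)$, and apply Theorem~\ref{thm:peel} to $P_i$ with both $\lambda$ and $-\lambda$. In either case $U$ is not a monomial, and we obtain monomials $L'_i$ and $L'_{i+1}$, with exponents congruent to $t_i$ and $t_{i+1}$, which have the following property. If
\[
A\coloneqq\frac{L_{i+1}[e]}{U[e]},\qquad B\coloneqq\frac{L_i[e]}{U[e]},\qquad
A'\coloneqq\frac{L'_{i+1}[e']}{U'[e']},\qquad B'\coloneqq\frac{L'_i[e']}{U'[e']},
\]
then $A'\in\{A,\overline A\}$ and $B'\in\{B,\overline B\}$ at every edge. By (G2), $A$ and $B$ are never real. At each edge, put $\epsilon=1$ if $A'=A$ and $\epsilon=-1$ otherwise. Define $\eta$ in the same way from $B$. Then $A'/B'$ is a positive multiple of $A^\epsilon B^{-\eta}$.

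\medskip\noindent\emph{Step 3: For fixed $i$, all the signs $\epsilon$ and $\eta$ are equal.}
For distinct $k,k',k''\in\cK$, the vertices
\[
\ell,\quad\ell+k,\quad\ell+k-k',\quad\ell+k-k'+k'',\quad\ell-k'+k'',\quad\ell+k'',
\]
taken alternately as sample and mask vertices, form a hexagon in the scan graph. Call its edges $f_1,\dots,f_6$, and their signs $\epsilon_r$ and $\eta_r$. The ratio $A'/B'$ at $(j,\ell)$ is a function of $j$ times a function of $\ell$, so its alternating product around the hexagon is $1$. Hence
\[
F\coloneqq\prod_{r=1}^6\Big(A(f_r)^{\epsilon_r}B(f_r)^{-\eta_r}\Big)^{(-1)^r}
\]
is positive. By (G2), $F$ is a constant rational function of $(\vm,\vx)$.

By Lemma~\ref{lem:irred}, the six polynomials $U[e](f_r)$ are irreducible quadratics, no two of them proportional. They occur in $F$ with exponents $\pm(\epsilon_r-\eta_r)$, and so $\epsilon_r=\eta_r$. Up to a constant, what remains of $F$ is a product over the vertices. A mask vertex $j$ shared by $f_r$ and $f_{r+1}$ contributes
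\[
\big(m_{j-t_{i+1}}/m_{j-t_i}\big)^{\pm(\epsilon_r-\epsilon_{r+1})},
\]
and a sample vertex contributes the same expression in $\vx$. If some mask vertex had a nonzero exponent, then for the latest such $j$ the variable $m_{j-t_i}$ could not cancel, since $d$ is too large for the indices to wrap around. The same is true of sample vertices. Thus the signs are constant on the hexagon. Any two edges with a common vertex lie on such a hexagon, and the scan graph is connected. This proves the claim.

\medskip\noindent\emph{Step 4: Conclusion.}
Write $(D_u\vm)_n\coloneqq m_{n-u}/m_n$ and $u_i\coloneqq t_{i+1}-t_i$. Up to a translation of the edge and a constant factor, $A/B$ equals $(D_{u_i}\vm)_j(D_{u_i}\vx)_\ell$, and likewise for $A'/B'$. If the sign for $i$ is $+1$, it follows that
\[
\frac{(D_{u_i}\vm')_j}{(D_{u_i}\vm)_j}\cdot\frac{(D_{u_i}\vx')_\ell}{(D_{u_i}\vx)_\ell}
\]
is constant on $E$. By connectedness, each of the two factors is constant. If the sign is $-1$, the same holds with $\overline\vm$ and $\overline\vx$ in the denominators.

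If two indices $i$ and $i'$ had opposite signs, then $D_{u_i}D_{u_{i'}}\vm'$ would equal both $D_{u_i}D_{u_{i'}}\vm$ and its conjugate. This contradicts (G2). After conjugating the primed triple if necessary, all signs are therefore $+1$.

By Step 1, the $u_i$ generate $\ZZ^\nu$. So $D_u(\vm'/\vm)$ and $D_u(\vx'/\vx)$ are constant for every $u$. As these quotients are periodic, $\vm'=\beta\chi_1\circ\vm$ and $\vx'=\gamma\chi_2\circ\vx$ for characters $\chi_1,\chi_2$ of $G$. Since $\lvert e'\rvert=\lvert e\rvert$, we have $\lvert\beta\gamma\rvert=1$.

Finally, for $i=0$ the pair $(U,U')$ is $(P,P')$ or $(P-1,P'-1)$. So $B'=B$ gives $P'[e']/e'=P[e]/e$. For any $k\in\cK$, this reads
\[
\big(\overline{\chi_1\chi_2}\circ\vp'-\vp\big)*(S_k\vm\circ\vx)=0.
\]
By (G1), the Fourier transform of $S_k\vm\circ\vx$ has no zeros. Hence $\vp'=\chi_1\chi_2\circ\vp$, which proves (a).

\medskip
For (b), the measurements form a polynomial map from $\RR^{4\lvert G\rvert+2\lvert T\rvert}$ to a space of dimension at most $4\lvert G\rvert$. Outside a null set its rank is locally constant, so its fibers there are locally manifolds of dimension at least $2\lvert T\rvert\geq6$. An equivalence class is a finite union of orbits of the five-dimensional scaling group. Countably many classes cannot cover such a fiber.
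\end{proof}

\begin{remark}
Comparing two configurations through the algebraic relations satisfied by generic measurements is an idea from rigidity theory, where it underlies Connelly's criterion for global rigidity \cite{Connelly}. Here it is applied to one pixel at a time. Lemma~\ref{lem:transfer} is what allows the two configurations to have different forward models.
\end{remark}

\section{A Direct Approach: Blind Recovery via Subspace Intersections}\label{sec:alg}

We now work in the setting of Theorem~\ref{thm:alg}. As in \cite{IVW,IPR}, we lift the problem by passing to local products $m_j\overline{m_{j'}}$. The lifted linear system is now unknown, so it cannot be inverted. However, the column spaces of blocks of the data depend only on the mask, and intersecting them isolates individual products. Intersections of shifted subspaces are a known tool in blind equalization, where the data have phases \cite{VTP}.

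For $\vv\in\CC^d$, let $\Lambda_w(\vv)$ and $\Gamma(\vv)$ be the matrices whose $j^{\rm th}$ rows are
\[
\big(v_{j-t}\overline{v_{j-t'}}\big)_{t,t'\in[w]_0}\qquad\text{and}\qquad
\big(v_j^{\,r}v_{j-1}^{\,2-r}\,\overline{v_j^{\,s}v_{j-1}^{\,2-s}}\big)_{r,s\in[3]_0}.
\]

\begin{definition}\label{def:regular}
Let $\kappa\geq K$. The triple $(\vp,\vm,\vx)$ is \textbf{$(K,\kappa)$-regular} if the following hold.
\begin{enumerate}
\item[(i)] The numbers $p_0,\dots,p_{\delta-1}$ and all entries of $\vm$ and $\vx$ have moduli in $[1/\kappa,\kappa]$.
\item[(ii)] For $\vv\in\{\vm,\vx\}$, any $K-1$ cyclically consecutive rows of $\Lambda_{2\delta}(\vv)$, or of $\Gamma(\vv)$, form a matrix whose smallest singular value is at least $1/\kappa$.
\end{enumerate}
\end{definition}

The next lemma, proved in Appendix~\ref{app}, shows that regularity is typical.

\begin{lemma}\label{lem:regular}
Fix $\vp$ with support $[\delta]_0$, and let $d\geq2K$. If $K>4\delta^2$, then for almost every $(\vm,\vx)$ the triple is $(K,\kappa)$-regular for some $\kappa$. If $K\geq C\delta^3\log d$ and the entries of $\vm$ and $\vx$ are independent and uniform on the annulus $\{1/2\leq\lvert v\rvert\leq1\}$, then with probability at least $1-1/d$ one may take $\kappa=\max_{t\in[\delta]_0}\max\{K,\lvert p_t\rvert,1/\lvert p_t\rvert\}$.
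\end{lemma}

For the rest of this section, the triple is regular and $\mathbf N=0$. We call a positive number \emph{moderate} if it lies in $[\kappa^{-C},\kappa^C]$. For $a\in\ZZ/d\ZZ$, let $\Lambda^{(a)}(\vv)$ consist of rows $a,\dots,a+K-1$ of $\Lambda_\delta(\vv)$. Expanding \eqref{eq:model} gives
\begin{equation}\label{eq:block}
\mathbf Z^{(a)}\coloneqq\big(Y_{i-i',\,a+i'}\big)_{i,i'\in[K]_0}=\Lambda^{(a)}(\vm)\,\diag\big(p_t\overline{p_{t'}}\big)\,\Lambda^{(a)}(\vx)^T.
\end{equation}
Let $V_a$ be the column space of this real matrix, and let $\Pi_a$ be the orthogonal projector onto it. Put $\gamma_j\coloneqq m_j\overline{m_{j-1}}$, and let $\mathbf F_0\in\RR^{K\times4}$ have rows
\[
\big(\operatorname{Re}\gamma_j,\ \operatorname{Im}\gamma_j,\ \lvert m_j\rvert^2,\ \lvert m_{j-1}\rvert^2\big),\qquad j=a,\dots,a+K-1.
\]

\begin{lemma}\label{lem:intersect}
The matrix $\mathbf Z^{(a)}$ has rank $\delta^2$, and its nonzero singular values are moderate. The space $V_a\cap V_{a+\delta-1}$ is spanned by the third column of $\mathbf F_0$, and $V_a\cap V_{a+\delta-2}$ is the column space of $\mathbf F_0$. Each intersection is the top eigenspace of the sum of the two projectors, with a moderate spectral gap.
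\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:block} and regularity, as does the fact that $V_a$ is (after complexification) the column space of $\Lambda^{(a)}(\vm)$. Let $\mathbf M$ consist of the $K$ rows of $\Lambda_{2\delta}(\vm)$ starting at row $a+\delta-1$. Then $V_a$, $V_{a+\delta-1}$, and $V_{a+\delta-2}$ are spanned by the columns of $\mathbf M$ for which both $t$ and $t'$ lie in
\[
\{\delta-1,\dots,2\delta-2\},\qquad\{0,\dots,\delta-1\},\qquad\text{and}\qquad\{1,\dots,\delta\},
\]
respectively. The columns of $\mathbf M$ are independent, so each intersection is spanned by the shared columns. These have $t=t'=\delta-1$ in the first case and $t,t'\in\{\delta-1,\delta\}$ in the second.

Let $V$ and $V'$ be either pair of spaces. Let $\mathbf M\mathbf c\in V$ be a unit vector orthogonal to $V\cap V'$, and let $\mathbf c_1$ be the part of $\mathbf c$ outside the shared columns. Then $1\leq\|\mathbf M\|\|\mathbf c_1\|_2$, and the distance from $\mathbf M\mathbf c$ to $V'$ is at least $\sigma_{\min}(\mathbf M)\|\mathbf c_1\|_2$. So every nonzero principal angle $\vartheta$ between $V$ and $V'$ has $\sin\vartheta\geq\sigma_{\min}(\mathbf M)/\|\mathbf M\|$. The eigenvalues of the sum of the projectors that exceed $1$ are $2$, on $V\cap V'$, and numbers of the form $1+\cos\vartheta$.
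\end{proof}

Let $\boldsymbol\alpha^{(a)}$ be the positive unit vector spanning $V_a\cap V_{a+\delta-1}$. It gives the magnitudes of $\vm$ on a window, up to scale. To find the phases we use the relation $\lvert\gamma_j\rvert^2=\lvert m_j\rvert^2\lvert m_{j-1}\rvert^2$. Let $\mathbf g_1,\mathbf g_2$ be any orthonormal basis of the vectors in $V_a\cap V_{a+\delta-2}$ which are orthogonal to $\boldsymbol\alpha^{(a)}$ and $\boldsymbol\alpha^{(a-1)}$, and set
\begin{equation}\label{eq:F}
\mathbf F\coloneqq\big[\mathbf g_1,\ \mathbf g_2,\ \boldsymbol\alpha^{(a)},\ \boldsymbol\alpha^{(a-1)}\big].
\end{equation}
For a real symmetric $4\times4$ matrix $\mathbf R$, let $\mathbf R_{11}$ be its upper left $2\times2$ block, and let $\mathbf R_1$ consist of its first two columns.

\begin{lemma}\label{lem:quadric}
The linear map $\mathbf R\mapsto\diag(\mathbf F\mathbf R\mathbf F^T)$ on symmetric matrices has a one-dimensional kernel, and its other nine singular values are moderate. Let $\mathbf R$ span the kernel, with $\|\mathbf R\|_F=1$ and $\operatorname{tr}\mathbf R_{11}\geq0$. Then the eigenvalues of $\mathbf R_{11}$ are positive and moderate, and
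\[
\mathbf F\mathbf R_1\mathbf R_{11}^{-1/2}=\sqrt{\mu}\,\big[\operatorname{Re}\boldsymbol\gamma,\ \operatorname{Im}\boldsymbol\gamma\big]\mathbf O,
\]
where $\boldsymbol\gamma=(\gamma_{a+i})_{i\in[K]_0}$, $\mu$ is moderate, and $\mathbf O$ is a $2\times2$ orthogonal matrix.
\end{lemma}

\begin{proof}
We have $\mathbf F_0=\mathbf F\mathbf T$, where $\mathbf T=\left(\begin{smallmatrix}\mathbf A&0\\\mathbf B&\mathbf D\end{smallmatrix}\right)$ has $2\times2$ blocks. The singular values of $\mathbf F_0$ and $\mathbf F$ are moderate, and hence so are those of $\mathbf T$ and $\mathbf A$.

A quadratic form in a row $(\xi_1,\dots,\xi_4)$ of $\mathbf F_0$ is a combination of the nine entries in the corresponding row of $\Gamma(\vm)$. Over $\CC$, this defines a fixed linear map from a ten-dimensional space onto a nine-dimensional one. Its kernel is spanned by the form $\xi_1^2+\xi_2^2-\xi_3\xi_4$, whose matrix we call $\mathbf R^0$. The regularity of $\Gamma(\vm)$ now gives the first claim, and shows that $\mathbf R=\mu\mathbf T\mathbf R^0\mathbf T^T$ with $\lvert\mu\rvert$ moderate. Thus $\mathbf R_{11}=\mu\mathbf A\mathbf A^T$, so $\mu>0$, and $\mathbf F\mathbf R_1=\mu[\operatorname{Re}\boldsymbol\gamma,\operatorname{Im}\boldsymbol\gamma]\mathbf A^T$. Take $\mathbf O=\mathbf A^T(\mathbf A\mathbf A^T)^{-1/2}$.
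\end{proof}

Each window therefore yields the phases $\omega_j\coloneqq\gamma_j/\lvert\gamma_j\rvert$ up to a common rotation and conjugation. It yields the ratios $\rho_j\coloneqq\omega_{j+1}/\omega_j$ up to a common conjugation. Algorithm~\ref{alg} aligns these conjugations and then multiplies the ratios together.

\begin{algorithm}[ht]
\caption{Blind NFP by Subspace Intersection}\label{alg}
\begin{algorithmic}
\Require $\delta$, and the measurements $Y_{k,\ell}$ for $\lvert k\rvert<K$ and $\ell\in[d]_0$.
\Ensure $(\vp_\est,\vm_\est,\vx_\est)$. Steps 1--3 are carried out for every $a\in[d]_0$.
\State 1) Form $\mathbf Z^{(a)}$. Let $\Pi_a$ project onto its $\delta^2$ leading left singular vectors.
\State 2) Let $\boldsymbol\alpha^{(a)}$ be the leading unit eigenvector of $\Pi_a+\Pi_{a+\delta-1}$, with positive sum. Form $\mathbf F$ as in \eqref{eq:F}, using the four leading eigenvectors of $\Pi_a+\Pi_{a+\delta-2}$ for the intersection.
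\State 3) Minimize $\|\diag(\mathbf F\mathbf R\mathbf F^T)\|_2$ over symmetric $\mathbf R$ with $\|\mathbf R\|_F=1$ and $\operatorname{tr}\mathbf R_{11}\geq0$. Let $\boldsymbol\omega^{(a)}$ be the entrywise phase of $\mathbf F\mathbf R_1\mathbf R_{11}^{-1/2}(1,\ii)^T$, and set $\rho^{(a)}_i=\omega^{(a)}_{i+1}/\omega^{(a)}_i$ for $i\in[K-1]_0$.
\State 4) For $a=1,\dots,d-1$, conjugate $\boldsymbol\rho^{(a)}$ if doing so decreases $\max_{i\in[K-2]_0}\lvert\rho^{(a)}_i-\rho^{(a-1)}_{i+1}\rvert$.
\State 5) Set $\widetilde\omega_j=\prod_{a\in[j]_0}\rho^{(a)}_0$, choose $\zeta$ with $\zeta^d=\prod_{j\in[d]_0}\widetilde\omega_j$, and set
\[
(\vm_\est)_j=\prod_{a\in[j]_0}\big(\alpha^{(a)}_1/\alpha^{(a)}_0\big)^{1/2}\,\widetilde\omega_{a+1}/\zeta,\qquad j\in[d]_0.
\]
\State 6) Repeat Steps 1--5 with the transposed blocks to obtain $\vx_\est$.
\State 7) Compute $\mathbf X=\Lambda^{(0)}(\vm_\est)^\dagger\,\mathbf Z^{(0)}\big(\Lambda^{(0)}(\vx_\est)^\dagger\big)^T$, where $\dagger$ is the pseudoinverse. If $\lvert X_{(0,1),(1,0)}\rvert>\lvert X_{(0,1),(0,1)}\rvert$, conjugate $\vx_\est$ and recompute $\mathbf X$.
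\State 8) Set $(\vp_\est)_t=X_{(t,0),(t,0)}/\lvert X_{(0,0),(0,0)}\rvert^{1/2}$ for $t\in[\delta]_0$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis for Algorithm~\ref{alg}}\label{sec:error}

We use standard perturbation bounds \cite{SS}. If the leading eigenvalues of a symmetric matrix, or the leading singular values of any matrix, are separated from the rest by a gap $g$, then a perturbation of norm $\tau$ moves the associated projector by at most $C\tau/g$. Also, the pseudoinverse of a matrix of full column rank and the inverse square root of a positive definite matrix are $\kappa^C$-Lipschitz within distance $\kappa^{-C}$ of a matrix whose singular values are moderate.

\begin{proof}[The Proof of Theorem~\ref{thm:alg}]
Let $\eta$ stand for a bound of the form $\kappa^C\max\lvert N_{k,\ell}\rvert$, where the exponent may increase a bounded number of times. By taking the exponent in the theorem large enough, we may assume that $d^2\eta$ is small compared with each moderate quantity below.

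\emph{Steps 1--3.} Noise changes each $\mathbf Z^{(a)}$ by at most $K\max\lvert N_{k,\ell}\rvert$ in norm. By Lemma~\ref{lem:intersect}, the computed projectors, the vectors $\boldsymbol\alpha^{(a)}$, and the four-dimensional eigenspaces are within $\eta$ of the exact ones. The matrix $[\boldsymbol\alpha^{(a)},\boldsymbol\alpha^{(a-1)}]$ has moderate singular values, so the same is true of the plane spanned by $\mathbf g_1$ and $\mathbf g_2$. The computed $\mathbf F$ is thus within $\eta$ of the exact $\mathbf F$ for some orthonormal basis of the exact plane. Step 3 finds a least singular vector, and Lemma~\ref{lem:quadric} supplies its gap. All entries by which we divide have moderate modulus. Therefore
\[
\big(\alpha^{(a)}_1/\alpha^{(a)}_0\big)^{1/2}=\frac{\lvert m_{a+1}\rvert}{\lvert m_a\rvert}\,(1+\mathcal O(\eta)),
\]
and $\boldsymbol\rho^{(a)}$ is within $\eta$ of either $(\rho_{a+i})_i$ or its conjugate.

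\emph{Step 4.} Let $\tau\coloneqq\max_{i\in[K-2]_0}\lvert\operatorname{Im}\rho_{a+i}\rvert$. Then $\lvert\omega_j^2-\omega_a^2\rvert\leq2K\tau$ for $a\leq j\leq a+K-2$, and so $\lvert\gamma_j-\omega_a^2\overline{\gamma_j}\rvert\leq2K\kappa^2\tau$ on these $K-1$ rows. The vectors $(\gamma_j)$ and $(\overline{\gamma_j})$ are distinct columns of $\Lambda_{2\delta}(\vm)$, so regularity forces $\tau$ to be moderate. Step 4 therefore gives every window the same conjugation as window $0$. Replacing the true triple by its conjugate if necessary, we have $\lvert\rho_0^{(a)}-\rho_a\rvert\leq\eta$ for all $a$.

\emph{Steps 5--6.} It follows that $\lvert\widetilde\omega_j-\omega_j/\omega_0\rvert\leq d\eta$. Since $\prod_j\omega_j=1$, we get $\zeta^d=\omega_0^{-d}e^{\ii\vartheta}$ with $\lvert\vartheta\rvert\leq d^2\eta$. Hence $\zeta=\omega_0^{-1}\chi^{-1}e^{\ii\vartheta/d}$ for some $d^{\rm th}$ root of unity $\chi$, and $\lvert\widetilde\omega_j/\zeta-\chi\omega_j\rvert\leq d\eta$. Multiplying at most $d$ factors gives
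\[
(\vm_\est)_j=\widetilde m_j\,\big(1+\mathcal O(d^2\eta)\big),\qquad\widetilde m_j\coloneqq\chi^jm_j/m_0.
\]
In the same way, $\vx_\est$ approximates either $\widetilde\vx$ or its conjugate, where $\widetilde\vx$ is $\vx/x_0$ times a character.

\emph{Steps 7--8.} Choose $\widetilde\vp$, supported on $[\delta]_0$ and with $\widetilde p_0>0$, so that $(\widetilde\vp,\widetilde\vm,\widetilde\vx)$ is equivalent to the true triple. Its nonzero entries have moderate modulus, and \eqref{eq:block} holds for this triple. Conjugating $\widetilde\vx$ exchanges columns $(t,t')$ and $(t',t)$ of $\Lambda^{(0)}(\widetilde\vx)$. So the first $\mathbf X$ computed is within $d^2\eta$ of either $\diag(\widetilde p_t\overline{\widetilde p_{t'}})$ or this matrix with those columns exchanged. The test in Step 7 distinguishes the two cases. Step 8 then returns $\widetilde\vp$ up to relative error $d^2\eta$.

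The work consists of $\mathcal O(d)$ products and decompositions of matrices of size at most $K\times K$. At the usual cubic cost for each, the total is $\mathcal O(dK^3)$.
\end{proof}

\begin{remark}\label{rem:sharp}
The factor $d^2$ is a feature of the blind problem. Take a regular triple and $0<\tau\leq\kappa^{-C}$, and put $f_j\coloneqq\tau\cos(2\pi j/d)$. Replace $m_j$ by $e^{\ii f_j}m_j$ and $x_j$ by $e^{-\ii f_j}x_j$. The new triple is $(K,2\kappa)$-regular. For $\lvert j-\ell\rvert<K$ and $t\in[\delta]_0$,
\[
\lvert(f_{j-t}-f_{\ell-t})-(f_j-f_\ell)\rvert\leq4\pi^2K\delta\tau/d^2,
\]
so each measurement changes by at most $\kappa^C\tau/d^2$. On the other hand, $(e^{\ii f_j})_j$ is at $\ell^\infty$-distance at least $c\tau$ from every multiple of a character. Conjugation does not help, by the lower bound on $\lvert\operatorname{Im}\rho_j\rvert$ in Step 4 above. At noise level $\kappa^C\tau/d^2$, every method therefore has relative error at least $c\tau$ on one of the two triples.
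\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

We have shown that five is the exact number of images needed for fully blind NFP with a PSF of bounded order. We have also shown that, in one dimension, a locally supported PSF can be recovered together with a global mask and the sample by a direct method in linear time.

Several questions remain open. The ideal low-pass filter and the exact Fresnel multiplier are not rational of bounded order, so Theorem~\ref{thm:main} covers only their rational approximations. Masks and samples of constant modulus form a null set and are not covered. The exponent $33$ is what our estimates give, and we have not tried to optimize it. When the PSF is known, five images suffice and a parameter count rules out three, but we do not know whether four suffice. Finally, it would be valuable to have an algorithm that uses only five images and runs in time polynomial in both $d$ and $\delta$.

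\appendix
\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Pair the Laurent polynomials $c$ with exponents in $W=-W$ with the vectors $g\in\CC^W$ through $(c*g)_0$. Let $\mathcal U\subseteq\CC^W$ be the annihilator of those $c$ which are divisible by $b$. If $c=c_1b$, then $c_1$ also has its exponents in $W$, because Newton polytopes add under multiplication and $b_0\neq0$. Therefore, for any $g:\ZZ^\nu\to\CC$,
\begin{equation}\label{eq:inU}
b*g=0\text{ on }W\quad\Longrightarrow\quad g|_W\in\mathcal U.
\end{equation}

We claim that for every $\rho\geq62w$, the vectors $(q_{t-n})_{t\in W}$ with $n$ in the shell $\{\rho<\lvert n\rvert\leq\rho+w\}$ span $\mathcal U$. They lie in $\mathcal U$ by \eqref{eq:inU}, since $bq=a$. Conversely, suppose that $c$ annihilates all of them. Then the coefficients of the series $f\coloneqq cq$ vanish on the shell, and $bf=ca$ has its exponents in $Q_{61w}$. If $f$ had an exponent outside $Q_\rho$, it would have an earliest one, say $n$, and $\lvert n\rvert>\rho+w$. But then
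\[
0=(bf)_n=f_n+\sum_{t\succ0}b_tf_{n-t}=f_n,
\]
a contradiction. So $f$ is a Laurent polynomial and $b$ divides $ca$. Since $a$ and $b$ are coprime, $b$ divides $c$, and $c$ annihilates $\mathcal U$. This proves the claim.

Let $\vartheta^0$ equal $\vartheta$ on $Q_{62w}$ and vanish elsewhere. Then $b*(\varphi-q*e(\vartheta^0))=0$ on $W$. By \eqref{eq:inU}, each of the five coordinates of the discrepancy $(\varphi-q*e(\vartheta^0))|_W$ lies in $\mathcal U$.

Take the shells with $\rho=62w+5wj$ for $1\leq j\leq5\lvert W\rvert$, and allot $\lvert W\rvert$ of them to each coordinate. For coordinate $i$, the claim lets us choose greedily at most one pixel $n$ from each of its shells so that the vectors $(q_{t-n})_{t\in W}$ form a basis of $\mathcal U$. Expand coordinate $i$ of the discrepancy in this basis. For each chosen $n$, consider the $i^{\rm th}$ edge listed at $n$. Give its mask vertex the value $1$, and give its sample vertex the corresponding coefficient. Vertices belonging to different shells are more than $w$ apart, and all of them are more than $w$ away from $Q_{62w}$. So no other entry of $e(\vartheta^0)$ changes. The resulting $\widetilde\vartheta$ satisfies $q*e(\widetilde\vartheta)=\varphi$ on $W$, and it is supported in $Q_r$ with $r=64w+25w\lvert W\rvert\leq Cw^3$.
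\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:functional}]
Let $\pi(v)\coloneqq(\lvert v\rvert^2,v,\overline v,1)^T$ and $\mathbf D_h\coloneqq\diag(1,\overline h,h,\lvert h\rvert^2)$. The hypothesis says that
\begin{equation}\label{eq:kernel}
\pi(g(u))^T\mathbf D_h\,\pi(f(v))=\pi(u)^T\mathbf D_{h'}\,\pi(v).
\end{equation}
The right side depends on both variables. So $f$ and $g$ are nonconstant, and by continuity each takes at least three values. The images under $\pi$ of three distinct points are linearly independent, since a line meets a paraboloid in at most two points. As $\mathbf D_h$ is invertible, the left side of \eqref{eq:kernel} is a kernel of rank at least $3+3-4=2$. The right side has rank $1$ if $h'=0$ and rank $4$ otherwise. Thus both sides have rank $4$.

Letting $u$ vary, we conclude that $\lvert f\rvert^2,f,\overline f,1$ span the same space of functions as $\lvert v\rvert^2,v,\overline v,1$. Write $f=\alpha_0+\alpha_1v+\alpha_2\overline v+\alpha_3\lvert v\rvert^2$. The coefficient of $\lvert v\rvert^4$ in $\lvert f\rvert^2$ gives $\alpha_3=0$, and then the coefficient of $v^2$ gives $\alpha_1\overline{\alpha_2}=0$. So $f$ is a nonconstant affine function of $v$ or of $\overline v$, and likewise for $g$. The identity \eqref{eq:kernel} now extends to $\CC^2$. At $v=0$ it says that $\lvert g(u)f(0)+h\rvert$ does not depend on $u$. Since $g$ is unbounded, $f(0)=0$. Similarly, $g(0)=0$.
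\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Regard $v_j$ and $\overline{v_j}$, for $j\in\ZZ$, as independent indeterminates, and consider the rows of $\Lambda_{2\delta}(\vv)$ over the field they generate. If row $k$ lies in the span of rows $0,\dots,k-1$, then shifting indices shows that every later row does too. But the $4\delta^2$ entries of a row are distinct monomials, so $4\delta^2$ rows that involve disjoint variables are independent. Hence rows $0,\dots,4\delta^2-1$ are independent. They involve fewer than $d$ consecutive entries, so their determinant is nonzero for almost every $\vv\in\CC^d$. The same argument applies to $\Gamma(\vv)$. This proves the first claim.

For the second, among any $K-1$ consecutive rows keep every $(2\delta)^{\rm th}$ one. These rows are independent and identically distributed, and have squared norm at most $4\delta^2$. Their second moment matrix is at least $c\mathbf I$. For $\Gamma$, this holds because its nine monomials are linearly independent. For $\Lambda_{2\delta}$, rotation invariance makes each entry with $t\neq t'$ orthogonal to all other entries, while the entries with $t=t'$ are independent and have a fixed positive variance.

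We now use the matrix Chernoff inequality \cite{Tropp}. Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$, whose mean has least eigenvalue $\mu$. The sum has least eigenvalue at least $\mu/2$, except with probability $De^{-\mu/(8B)}$. Here $D,B\leq4\delta^2$ and $\mu\geq cK/\delta$. For $K\geq C\delta^3\log d$, a union bound over the $4d$ matrices in Definition~\ref{def:regular} shows that, with probability at least $1-1/d$, all of them have smallest singular value at least $1$.
\end{proof}

\end{document}
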